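\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\Pl}{\underline{\mathbb{P}}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Vh}{\widehat{\mathbb{V}}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\alg}{UCBVI-$\Gamma$}

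\title{Nearly Minimax Optimal Reinforcement Learning\\ for All Discount Factors at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret in a discounted Markov decision process (MDP) compares an agent's total reward with the optimal values of the states it visits. The discount factor $\gamma$ enters only through this benchmark, so we ask how well one agent can do for many discount factors at once. Consider an unknown MDP with $S$ states and $A$ actions, and $k$ discount factors with $1/(1-\gamma)\le H$. We give an algorithm, \alg, whose largest normalized regret after $T$ steps is at most $(1-1/k)^kT+\tilde O(\sqrt{SAHT}+S^2AH)$ in expectation. For the whole interval $[0,1-1/H]$ the first term is $T/e$. In terms of costs, the same algorithm is $(2+\ln H)$-competitive against every discount factor in this interval. We construct MDPs on which the constants $(1-1/k)^k$ and $1/e$ and the order $\log H$ cannot be improved, even by an agent that knows the transitions. More generally, we determine the exact worst-case trade-off between multiplicative and additive error. The constant $1/e$ remains attainable against all nonincreasing discount sequences.
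\end{abstract}

\section{Introduction}

An agent that is never reset can make irreversible mistakes, so it cannot be expected to match a policy that acted optimally from the start. \citet{liu} therefore compare it with the best that could be done from each state it actually visits:
\begin{align}
\Reg_\gamma(T)=\sum_{t=1}^T\big[(1-\gamma)V_\gamma^*(s_t)-r(s_t,a_t)\big].\label{eq:regret}
\end{align}
\citet{he} determined the minimax rate for a given $\gamma$ with their algorithm UCBVI-$\gamma$. In the normalization \eqref{eq:regret} it is $\tilde\Theta(\sqrt{SAT/(1-\gamma)})$. Their definition of regret uses the discounted values of the agent's own policy. They observe in their Appendix A.2, however, that these values add up to the undiscounted total reward, up to scaling and boundary terms.

The agent's side of the comparison thus does not involve $\gamma$. The discount factor only says how far ahead the evaluator looks, and Liu and Su propose \eqref{eq:regret} as a family of measures indexed by this choice. Yet the known guarantees cover only the one $\gamma$ given to the algorithm. We ask: \emph{how well can a single agent do for all discount factors at once?}

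Sublinear regret is impossible already for two factors $\gamma<\gamma'$. Call $1-r$ the cost. Suppose that at state $x$ the agent can pay $b$ and remain, or move for free to a state $y$, where it pays $1$ and returns to $x$. If $\gamma/(1+\gamma)<b<\gamma'/(1+\gamma')$, each action at $x$ is strictly suboptimal for one of the two factors. Worse, an algorithm with sublinear regret for one factor can have regret almost $T$ for another (Corollary~\ref{cor:lower}). One might expect that no nontrivial guarantee survives as more factors are added. We show that one does, and we find the best one. Our results are the following.
\begin{itemize}
\item We propose \alg, which switches at random among optimistic policies for the factors in a set $\Gamma$. If $|\Gamma|=k$ and all horizons $1/(1-\gamma)$ are at most $H$, its regret is at most $(1-1/k)^kT+\tilde O(\sqrt{SAHT}+S^2AH)$ for all $\gamma\in\Gamma$ together. More generally, for every $w\in[0,k]$, its average cost is asymptotically at most $w$ times the benchmark cost plus $(1-w/k)^k$.
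\item We prove that $(1-w/k)^k$ is the best possible additive term for every $k$ and $w$, in the worst case over $\Gamma$. In particular, the price of not knowing the discount factor is exactly $1/e$ per step.
\item For every finite $\Gamma$, we determine the best competitive ratio up to an absolute constant. For the interval $[0,1-1/H]$ it is $\Theta(\log H)$.
\item We extend the additive guarantees, including $1/e$, to all nonincreasing discount sequences of length at most $H$. The logarithmic ratio does not extend: a single sliding window of length $H$ forces a ratio of at least $H/2$.
\end{itemize}
Table~\ref{tab} places the additive bounds next to earlier work.

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

\begin{table}[ht]
\centering
\caption{Bounds on the regret \eqref{eq:regret} for horizons at most $H$. The earlier bounds hold with high probability, and ours in expectation. The lower bounds are suprema over $\Gamma$ and over $H$, respectively.}\label{tab}
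\small
\begin{tabular}{llll}
\toprule
Algorithm & Discounts covered & Linear term & Other terms, up to logarithms\\
\midrule
Double Q-learning \citep{liu} & one factor & $0$ & $\sqrt{SAH^3T}$\\
UCBVI-$\gamma$ \citep{he} & one factor & $0$ & $\sqrt{SAHT}+H\sqrt T+S^2A^{1.5}H^{2.5}$\\
FOCUS \citep{zamir} & one factor & $0$ & $\sqrt{SAHT}+S^2AH$\\
\midrule
Corollary~\ref{cor:upper}(a) & $k$ factors & $(1-1/k)^kT$ & $\sqrt{SAHT}+S^2AH$\\
Corollary~\ref{cor:upper}(b) & all factors & $T/e$ & $\sqrt{SAHT}+S^2AH$\\
Theorem~\ref{thm:general} & all nonincreasing sequences & $T/e$ & $SH\sqrt{AT}$\\
\midrule
Lower bound & $k$ factors & $(1-1/k)^kT$ & \\
(Corollary~\ref{cor:lower}) & all factors & $T/e$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Regret for One Discount Factor.} The closest works are \citep{liu,he}. Later, \citet{ji} reached the minimax rate with a model-free algorithm. \citet{zamir} proved variance-dependent bounds, which give $\tilde O(\sqrt{SAHT}+S^2AH)$ in the worst case. For $k=1$ our theorem recovers this worst-case bound in expectation. The statistical part of our proof adapts known tools: the total variance argument \citep{azar,he}, a monotone bonus in the manner of \citet{mvp}, and full replanning when a visit count doubles \citep{zamir}.

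\noindent\textbf{Several Discount Factors and Time Inconsistency.} \citet{smallwood} studied how the optimal policy varies with $\gamma$. Other work maximizes a sum of returns with different discount factors from a fixed initial state \citep{feinberg,bahmani}. \citet{fedus} learn values for many factors in order to approximate hyperbolic discounting, and \citet{mandal} estimate a discount sequence from observed episode lengths. Non-geometric discounting makes plans inconsistent over time \citep{strotz}, and \citet{kleinberg} quantify what this costs a naive agent. In our problem every discount factor judges the same trajectory, at every step. We are not aware of an earlier guarantee of this kind.

\noindent\textbf{Online Algorithms and Prophet Inequalities.} We balance the discount factors with exponential weights \citep{freund}, as in the reduction from approachability to online learning \citep{abernethy}. Running a slowly changing experts algorithm on top of a mixing chain goes back to \citet{evendar}, and \citet{xu} redraw a policy with probability $1-\gamma$ per step. Our construction for general discount sequences is a discrete version of covering a line by random intervals \citep{shepp}. Two of our formulas have appeared in other problems. The trade-off curve is the boundary of the prophet region of \citet{hill}, and the quantity $\kappa$ in \eqref{eq:kappa} governs online booking \citep{ball}. We use neither result.

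\section{Preliminaries}

An MDP has a state space $\cS$ of size $S$, a set of $A$ actions, a known reward $r(s,a)\in[0,1]$ and an unknown transition kernel $\PP$. We make no connectivity assumption. The agent may randomize, and it generates one trajectory $s_1,a_1,s_2,\dots$ of known length $T\ge2$. For $g:\cS\to\mathbb R$, let $[\PP g](s,a)$ and $[\VV g](s,a)$ be the mean and variance of $g(s')$ under $s'\sim\PP(\cdot|s,a)$.

We work with the cost $c=1-r$ and write $c_t=c(s_t,a_t)$. For $\gamma\in[0,1)$, let $V^*_\gamma$ be the optimal value function. The optimal discounted cost $C_\gamma=1/(1-\gamma)-V_\gamma^*$ is nondecreasing in $\gamma$ and satisfies
\begin{align}
C_\gamma(s)=\min_a\big\{c(s,a)+\gamma[\PP C_\gamma](s,a)\big\}.\label{eq:bellman}
\end{align}

Let $\Gamma=\{\gamma_1<\dots<\gamma_k\}\subset[0,1)$. We put $\rho_j=1-\gamma_j$, $C_j=C_{\gamma_j}$ and $H=1/\rho_k$, with the conventions $\gamma_0=0$, $\rho_0=1$ and $\rho_{k+1}=0$. The \emph{effective size} of $\Gamma$ is
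\begin{align}
\kappa=\sum_{j=1}^k\Big(1-\frac{\rho_{j+1}}{\rho_j}\Big).\label{eq:kappa}
\end{align}
Since $1-x\le\ln(1/x)$, we have $1\le\kappa\le\min\{k,1+\ln H\}$. For the interval $\Gamma=[0,1-1/H]$ we set $\kappa=1+\ln H$.

\section{Main Results}

\subsection{Algorithm}

At step $t$, \alg{} (Algorithm~\ref{alg}) is in a \emph{mode} $j_t\in\{0,\dots,k\}$. In mode $j\ge1$ it follows an optimistic policy for $\gamma_j$. In the \emph{idle} mode $0$ it may take any action. Throughout, $U=\ln(5kS^2AHT^2)$.

\paragraph{Switching between modes.} A run of mode $j$ ends with probability $\rho_j$ at each step. If $\PP$ were known, a run started at $s$ would therefore cost $C_j(s)$ in expectation. If such runs start with probability at most $\lambda_j\rho_j$ per step, their total cost is at most $\lambda_j$ times the benchmark cost for $\gamma_j$. The difficulty is to respect these budgets for all $j$ while leaving few steps idle. For $\lambda\in\mathbb R_+^k$ and $u\in(0,1]$, define
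\begin{align}
\Lambda_{k+1}=0,\qquad \Lambda_j=\min\{\rho_j,\ \Lambda_{j+1}+\lambda_j\rho_j\},\qquad J_\lambda(u)=\max\{j\in[k]:\Lambda_j\ge u\},\label{eq:J}
\end{align}
with $\max\emptyset=0$. One uniform variable $u$ decides both whether the current run ends and, through $J_\lambda(u)$, which mode comes next.

\paragraph{Choosing the budgets.} Let $W=\kappa+1-\kappa/k$, so that $W\le\min\{k,2+\ln H\}$. Define $\varphi:[0,W]\to[0,1]$ by
\[
\varphi(w)=(1-w/k)^k\quad\text{for }w\le\kappa,\qquad \varphi(w)=(1-\kappa/k)^{k-1}(W-w)\quad\text{for }w>\kappa .
\]
The second piece is the tangent to the first at $\kappa$. Hence $\varphi$ is convex and nonincreasing, $\varphi(W)=0$, and $\varphi(w)\le(1-w/k)^k\le e^{-w}$. The budgets come from exponential weights over pairs $(j,w)$. Such a pair stands for the target of paying, per step, at most $w$ times the benchmark for $\gamma_j$ plus $\varphi(w)$.

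\paragraph{Optimism.} Let $n_t(s,a)$ be the largest power of two not exceeding the number of visits to $(s,a)$ before step $t$, or $0$ if there are none. Let $\Ph_t$ and $\Vh_t$ be the empirical mean and variance over the first $n_t(s,a)$ transitions from $(s,a)$. For $g\in[0,H]^{\cS}$, define
\begin{align}
[\Pl_tg](s,a)=\sup_{0<\xi\le1/(2H)}\Big([\Ph_tg](s,a)-\xi[\Vh_tg](s,a)-\frac{4U}{\xi\,n_t(s,a)}\Big)_+,\label{eq:lcb}
\end{align}
and let $[\Pl_tg](s,a)=0$ if $n_t(s,a)=0$.

\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Gamma$, $T$ and $\varepsilon\in(0,1]$. Set $\eta=\varepsilon/(10HW)$ and $j_0=0$. Let $p_1$ be uniform on $[k]\times\{0,W/T,2W/T,\dots,W\}$.
\FOR{$t=1,\dots,T$}
\STATE Observe $s_t$. For each $j\in[k]$, let $\Ch_{t,j}$ be the result of $\lceil H\ln T\rceil$ iterations, from $g=0$, of
\[
(\mathcal T_{t,j}g)(s)=\min_a\big\{c(s,a)+\gamma_j[\Pl_tg](s,a)\big\}.
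\]
\STATE Set $\lambda_{t,j}=\sum_w w\,p_t(j,w)$ for $j\in[k]$.
\STATE Draw $u_t$ uniformly from $(0,1]$. If $u_t\le\rho_{j_{t-1}}$, start a new run with $j_t=J_{\lambda_t}(u_t)$. Otherwise keep $j_t=j_{t-1}$.
\STATE If $j_t\ge1$, take an action $a_t$ minimizing $c(s_t,a)+\gamma_{j_t}[\Pl_t\Ch_{t,j_t}](s_t,a)$. Otherwise take any action.
\STATE Set $z_t(j,w)=w\rho_j\Ch_{t,j}(s_t)+\varphi(w)$ and $p_{t+1}(j,w)\propto p_t(j,w)e^{-\eta z_t(j,w)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Computational complexity.} The supremum in \eqref{eq:lcb} has a closed form. The functions $\Ch_{t,j}$ change only when some $n_t(s,a)$ does, which happens at most $SA(1+\log_2T)\le SAU$ times. Planning therefore takes $\tilde O(kS^3A^2H)$ operations in total. Updating $p_t$ takes $O(kT)$ operations per step.

\subsection{Regret Analysis}

\begin{definition}
The agent's loss and the benchmark for $\gamma$ are
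\[
\Loss=\sum_{t=1}^Tc_t,\qquad \Opt_\gamma=\sum_{t=1}^T(1-\gamma)C_\gamma(s_t),
\]
so that $\Reg_\gamma(T)=\Loss-\Opt_\gamma$. An algorithm is \emph{$w$-competitive} on $\Gamma$ if on every MDP it satisfies $\sup_{\gamma\in\Gamma}\E[\Loss-w\,\Opt_\gamma]\le o(T)$.
\end{definition}

\begin{remark}
\citet{he} use $\sum_{t\le T}[V^*_\gamma(s_t)-V_t^\pi(s_t)]$, where $V_t^\pi(s_t)$ is the conditional expectation of the agent's discounted return from step $t$. Exchanging the two sums shows that $1-\gamma$ times its expectation is within $1/(1-\gamma)$ of $\E[\Reg_\gamma(T)]$. Our bounds on expected regret therefore apply to their definition too.
\end{remark}

\begin{theorem}\label{thm:upper}
For every finite $\Gamma$, every $\varepsilon\in(0,1]$ and every MDP, \alg{} satisfies
\[
\E[\Loss]\le(1+\varepsilon)\,\E\Big[\min_{\gamma\in\Gamma,\ 0\le w\le W}\big\{w\,\Opt_\gamma+\varphi(w)T\big\}\Big]+O\Big(\frac{SAHU^2}{\varepsilon}+S^2AHU^2\Big).
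\]
\end{theorem}

The minimum is inside the expectation, so $\gamma$ and $w$ may be chosen after the trajectory is seen. The error term depends on $k$ only through a logarithm.

\begin{corollary}\label{cor:upper}
Let $\varepsilon=\min\{1,U\sqrt{SAH/T}\}$, and let $\Delta$ denote a term of order $\tilde O(\sqrt{SAHT}+S^2AH)$.
\begin{itemize}
\item[(a)] If $|\Gamma|=k$, then for all $w\in[0,k]$,
\[
\E\Big[\max_{\gamma\in\Gamma}\big(\Loss-w\,\Opt_\gamma\big)\Big]\le(1-w/k)^k\,T+\Delta.
\]
\item[(b)] If $\Gamma=[0,1-1/H]$ and the algorithm is run on a suitable grid of $O(1+T\ln H)$ factors, then for all $w\ge0$,
\[
\E\Big[\max_{\gamma\in\Gamma}\big(\Loss-w\,\Opt_\gamma\big)\Big]\le e^{-w}\,T+\Delta.
\]
Moreover, $\E[\Loss]\le T\,\E[X\ln(e/X)]+\Delta$, where $X=\min_{\gamma\in\Gamma}\Opt_\gamma/T$.
\item[(c)] In both cases the algorithm is $(\kappa+1)$-competitive on $\Gamma$.
\end{itemize}
\end{corollary}

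\begin{remark}
The choice $w=1$ gives the regret bounds in Table~\ref{tab}. Larger $w$ is useful when the benchmark is small. By part (b), if some horizon up to $H$ offers average cost $x$ from the visited states, the agent's average cost is asymptotically at most $x\ln(e/x)$. With $\varepsilon=1$, Theorem~\ref{thm:upper} gives the ratio $2(\kappa+1)$ with an additive term that is only polylogarithmic in $T$.
\end{remark}

The next theorem shows that these trade-offs are optimal.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1)$, $\delta\in(0,1]$ and $K=4/(\alpha\delta)$. Suppose that $\rho_{j+1}\le\rho_j/K^3$ for all $j<k$. There is a communicating MDP with $2k-1$ states and two actions on which every agent, even one that knows the MDP, satisfies
\[
\max_{\gamma\in\Gamma}\E\big[\Loss-w\,\Opt_\gamma\big]\ge\frac{\alpha^kT}{1+\delta}\qquad\text{for all $T$ and all }0\le w\le\frac{k(1-\alpha)}{(1+\delta)^2}.
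\]
\end{theorem}

\begin{corollary}\label{cor:lower}
The following statements hold.
\begin{itemize}
\item[(a)] Let $0<w<k$ and $b<(1-w/k)^k$. For some $\Gamma$ of size $k$ and some MDP, every agent has $\max_{\gamma\in\Gamma}\E[\Loss-w\,\Opt_\gamma]\ge bT$ for all $T$. If $w>0$ and $b<e^{-w}$, the same holds for $\Gamma=[0,1-1/H]$ once $H$ is large enough.
\item[(b)] If $\Gamma$ is finite or equal to $[0,1-1/H]$, no algorithm is $(\kappa/64)$-competitive on $\Gamma$.
\item[(c)] For every $\gamma$ and every $\alpha\in(0,1)$, there are $\gamma'>\gamma$ and a three-state MDP on which $\E[\Reg_\gamma(T)]\le o(T)$ implies $\E[\Reg_{\gamma'}(T)]\ge(1-4\alpha-o(1))T$.
\end{itemize}
\end{corollary}

\begin{remark}
The worst-case regret per step is thus $1/4$ for two discount factors, $8/27$ for three, and $1/e$ for all of them. The best competitive ratio is $\Theta(\kappa)$ for each $\Gamma$. In the lower bounds the maximum is outside the expectation, so they come from conflicting decisions and do not rely on hindsight.
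\end{remark}

Finally we go beyond geometric discounting. For an integer $H$, let $\mathcal D_H$ be the set of sequences $d_1\ge\dots\ge d_H\ge0$ with sum $1$. It contains the sliding windows and the truncated geometric and hyperbolic discounts. Let $\ell_d(s)$ be the minimum, over all policies started at $s$, of $\E[\sum_{n\le H}d_nc_n]$. Put $\Opt_d=\sum_{t\le T}\ell_d(s_t)$.

\begin{theorem}\label{thm:general}
For every $\varepsilon\in(0,1]$, there is a polynomial-time algorithm that on every MDP satisfies
\[
\E[\Loss]\le(1+\varepsilon)\,\E\Big[\inf_{d\in\mathcal D_H,\ w\ge0}\big\{w\,\Opt_d+e^{-w}T\big\}\Big]+\tilde O\big(S^2AH^2/\varepsilon\big).
\]
On the other hand, for the single sequence $d=(1/H,\dots,1/H)$, no algorithm is $w$-competitive with $w<H/2$.
\end{theorem}

\begin{remark}
Taking $w=1$ and tuning $\varepsilon$ gives regret $T/e+\tilde O(SH\sqrt{AT})$ for all $d\in\mathcal D_H$ together. Truncating a geometric discount after $H$ steps changes its benchmark by at most $\gamma^HT$. Hence Corollary~\ref{cor:lower}(a) shows that $e^{-w}$ is again optimal as $H\to\infty$.
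\end{remark}

\section{Proof of the Main Results}

We prove Theorems~\ref{thm:upper} and~\ref{thm:lower} and their corollaries here. Appendix~\ref{app:lemmas} proves the lemmas of Section~\ref{sec:upper}, and Appendix~\ref{app:general} proves Theorem~\ref{thm:general}. Sums over $t$ run from $1$ to $T$ unless stated otherwise.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Put $\Ch_{t,0}=C_0=0$. Define the one-step estimation error by $e_t=0$ if $j_t=0$, and otherwise by
\[
e_t=\Big(c_t+\gamma_{j_t}[\PP\Ch_{t,j_t}](s_t,a_t)-\Ch_{t,j_t}(s_t)\Big)_+ .
\]
An idle step costs at most $1$, so
\begin{align}
\Loss\le\underbrace{\sum_t\Big(\Ch_{t,j_t}(s_t)-\gamma_{j_t}[\PP\Ch_{t,j_t}](s_t,a_t)\Big)}_{I_1}+\underbrace{\sum_te_t}_{I_2}+\underbrace{\sum_t\ind\{j_t=0\}}_{I_3}.\label{eq:decomp}
\end{align}
Here $I_1$ is the estimated cost of the runs, $I_2$ is the cost of learning, and $I_3$ is the idle time. We first record that the estimates are optimistic.

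\begin{lemma}\label{lem:opt}
There is an event $\cE$ of probability at least $1-1/T$ on which $\Ch_{t,j}\le C_j$ for all $t$ and $j$.
\end{lemma}

The runs stay within their budgets, and all modes share one cost of learning.

\begin{lemma}\label{lem:I1}
$\E[I_1]\le\E\big[\sum_t\sum_{j=1}^k\lambda_{t,j}\rho_j\Ch_{t,j}(s_t)\big]+2SAHU$.
\end{lemma}

\begin{lemma}\label{lem:I2}
$\E[I_2]\lesssim U\sqrt{SAH\,\E[\Loss]}+S^2AHU^2$.
\end{lemma}

The next lemma is the source of the sharp constants. It controls the idle time by the total budget, however that budget is split among the discount factors.

\begin{lemma}\label{lem:I3}
$\E[I_3]\le\E\big[\sum_t\varphi(\|\lambda_t\|_1)\big]+H+2H\,\E\big[\sum_{t<T}\|\lambda_{t+1}-\lambda_t\|_1\big]$.
\end{lemma}

Let $m_t=\sum_{j,w}p_t(j,w)z_t(j,w)$, and let $Z=\min_{j,w}\sum_tz_t(j,w)$, where $w$ ranges over the grid. The last lemma is the usual analysis of exponential weights.

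\begin{lemma}\label{lem:hedge}
$(1-\eta W)\sum_tm_t\le Z+U/\eta$, and $\|\lambda_{t+1}-\lambda_t\|_1\le2\eta Wm_t$ for all $t<T$.
\end{lemma}

The norm $\|\lambda_t\|_1$ is the mean of $w$ under $p_t$. Since $\varphi$ is convex, Jensen's inequality gives
\begin{align}
\sum_j\lambda_{t,j}\rho_j\Ch_{t,j}(s_t)+\varphi(\|\lambda_t\|_1)\le m_t.\label{eq:jensen}
\end{align}
Let $\theta=\eta HW=\varepsilon/10$. By \eqref{eq:jensen} and Lemmas~\ref{lem:I1}, \ref{lem:I3} and~\ref{lem:hedge},
\[
\E[I_1+I_3]\le(1+4\theta)\,\E\Big[\sum_tm_t\Big]+3SAHU\le\frac{1+4\theta}{1-\theta}\Big(\E[Z]+\frac{HWU}{\theta}\Big)+3SAHU.
\]
Lemma~\ref{lem:I2} and the AM--GM inequality give $\E[I_2]\le\theta\,\E[\Loss]+O(SAHU^2/\theta+S^2AHU^2)$. We insert both bounds in \eqref{eq:decomp}. Since $W\le2U$ and $(1+4\theta)/(1-\theta)^2\le1+10\theta$, we obtain
\[
\E[\Loss]\le(1+\varepsilon)\,\E[Z]+O\big(SAHU^2/\varepsilon+S^2AHU^2\big).
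\]
On $\cE$, rounding $w$ up to the grid shows that $Z\le w\,\Opt_\gamma+\varphi(w)T+W$ for all $\gamma\in\Gamma$ and $w\in[0,W]$. The choice $w=0$ shows that $Z\le T$ always, so the complement of $\cE$ contributes at most $1$ to $\E[Z]$. This proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
The minimum in Theorem~\ref{thm:upper} is at most $T$. With the stated $\varepsilon$, the theorem therefore bounds $\E[\Loss]$ by the expected minimum plus $\Delta$. Part (a) follows from $\varphi(w)\le(1-w/k)^k$ when $w\le W$, and from $\varphi(W)=0$ when $w>W$.

For (b), use the grid of all $\rho_j=(1+1/T)^{1-j}$ that are at least $1/H$. For $\gamma\in\Gamma$, let $\gamma_j$ be the largest grid point not exceeding $\gamma$. Then $C_j\le C_\gamma$ and $\rho_j\le(1+1/T)(1-\gamma)$, so $\Opt_{\gamma_j}\le\Opt_\gamma+1$. The minimum in the theorem is thus at most
\[
W+T\inf_{w\ge0}\{wX+e^{-w}\}=W+TX\ln(e/X),
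\]
which gives both claims. For (c), take $w=W\le\kappa+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The hard MDP is a ladder with rungs $x_1,\dots,x_k$ and rest states $y_1,\dots,y_{k-1}$. The agent starts at $x_1$.
\begin{itemize}
\item At $x_j$, the action \emph{work} costs $\alpha^{j-1}$. If $j<k$, it leads to $x_{j+1}$ with probability $\rho_j/K^2$. Otherwise the state is unchanged.
\item At $x_j$ with $j\ge2$, the action \emph{quit} is free and leads to $y_{j-1}$. At $x_1$ both actions are \emph{work}.
\item At $y_j$ both actions are free. They lead to $x_j$ with probability $\rho_j/K$, and otherwise the state is unchanged.
\end{itemize}
At rung $j$, the factors below $\gamma_j$ see an almost permanent rest, and each factor $\gamma_i\ge\gamma_j$ sees a quick climb to rung $i$. Over a long trajectory, however, an agent can rest for only a small fraction of the time. We make both statements precise.

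\paragraph{The benchmarks are small.} Write $\ell_i=\rho_iC_i$, and note that $1/(\alpha K)=\delta/4$. For $i\ge j$, consider the policy that always works. It spends $K^2/\rho_m$ expected steps at each rung $m\in\{j,\dots,i-1\}$, and afterwards pays at most $\alpha^{i-1}$ per step. Since $K^2\rho_i/\rho_m\le K^{-(i-m)}$,
\begin{align}
\ell_i(x_j)\le\alpha^{i-1}+\sum_{m=j}^{i-1}\alpha^{m-1}\frac{K^2\rho_i}{\rho_m}\le\alpha^{i-1}\sum_{n\ge0}(\alpha K)^{-n}\le\Big(1+\frac\delta2\Big)\alpha^{i-1}.\label{eq:patient}
\end{align}
For $i<j$, consider quitting once and then always working. After $n$ steps, this policy has left $y_{j-1}$ with probability at most $n\rho_{j-1}/K$. It pays nothing before that and at most $\alpha^{j-2}$ per step afterwards. Using $\sum_{n\ge0}n\rho_i\gamma_i^n\le1/\rho_i$, we get
\begin{align}
\sum_{i<j}\ell_i(x_j)\le\frac{\alpha^{j-2}}{K}\sum_{i<j}\frac{\rho_{j-1}}{\rho_i}\le\frac{2\alpha^{j-2}}{K}=\frac\delta2\,\alpha^{j-1}.\label{eq:impatient}
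\end{align}
Adding \eqref{eq:patient} and \eqref{eq:impatient} gives
\[
\sum_{i=1}^k\ell_i(x_j)\le G_j:=(1+\delta)\,\frac{\alpha^{j-1}-\alpha^k}{1-\alpha}.
\]
The state $y_j$ is free and leads only to $x_j$, so $\ell_i(y_j)\le\ell_i(x_j)$. Also $G_{j+1}\le G_j$. Hence $\sum_i\ell_i\le G_j$ at each of $x_j$, $y_j$ and $x_{j+1}$.

\paragraph{Free steps are rare.} Assign to \emph{level $j$} the steps that work at $x_j$, quit at $x_{j+1}$, or take place at $y_j$. Every step has exactly one level. Let $N_j$ be the expected number of steps $t\le T$ that work at $x_j$.

For $j<k$, each quit at $x_{j+1}$ leaves the set of states with index above $j$. The agent starts outside this set and can enter it only by climbing from $x_j$. The expected number of these quits is therefore at most $N_j\rho_j/K^2$. Each is followed by $K/\rho_j$ expected steps at $y_j$. So level $j$ contains at most $(1+2/K)N_j\le(1+\delta)N_j$ steps in expectation. This also holds for $j=k$, and it follows that $\sum_jN_j\ge T/(1+\delta)$.

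For $0\le w\le k(1-\alpha)/(1+\delta)^2$, we conclude that
\[
\frac1k\sum_{i=1}^k\E\big[\Loss-w\,\Opt_{\gamma_i}\big]\ge\sum_{j=1}^kN_j\Big(\alpha^{j-1}-\frac wk(1+\delta)G_j\Big)\ge\alpha^k\sum_{j=1}^kN_j\ge\frac{\alpha^kT}{1+\delta}.
\]
The maximum over $i$ is at least the average, which proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
(a) Take $\delta$ small and $\alpha=1-(1+\delta)^2w/k$. Then $\alpha^k/(1+\delta)\to(1-w/k)^k$ as $\delta\to0$. For the interval, first choose $k>w$ with $(1-w/k)^k>b$, and then take $H$ large enough for the interval to contain the $k$ factors.

(b) Take $\alpha=1/2$ and $\delta=1$, so that $K^3=512$. Select $\rho_1$, and then repeatedly select the first $\rho_j$ that is at most $1/512$ of the last selected one. Suppose that $m$ factors are selected. They split $[k]$ into $m$ blocks, each starting at a selected index. A block contributes at most $1+\ln512<8$ to \eqref{eq:kappa}, so $m\ge\kappa/8$. For the interval, the powers of $1/512$ give $m=1+\lfloor\log_{512}H\rfloor\ge\kappa/8$. Theorem~\ref{thm:lower}, applied to the selected factors, gives a linear lower bound for every $w\le m/8$.

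(c) Use the ladder with $k=2$, $\gamma_1=\gamma$, $\gamma_2=\gamma'$ and $\delta=\alpha^2$. The estimates above give
\[
\E[\Loss]\ge(1-\alpha)N_1+(\alpha-\delta)T,\qquad\E[\Opt_{\gamma}]\le N_1+2\delta T,\qquad\E[\Opt_{\gamma'}]\le(\alpha+\delta)T.
\]
Therefore $(1-\alpha)\E[\Reg_\gamma(T)]+\alpha\,\E[\Reg_{\gamma'}(T)]\ge(\alpha-\alpha^2-3\delta)T=\alpha(1-4\alpha)T$.
\end{proof}

\section{Conclusions and Future Work}

We determined what it costs to compete with many discount factors on one trajectory. The worst-case regret per step is $(1-1/k)^k$ for $k$ factors and $1/e$ for all of them, and the best competitive ratio on $\Gamma$ is $\Theta(\kappa)$. Not knowing the transitions adds only a term of the order already known for one factor. Our additive constants are exact in the worst case over $\Gamma$, and we have not found the exact constant for each particular $\Gamma$. The constant in front of $\ln H$ in the competitive ratio is also open, as is the optimal learning term for general discount sequences.

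\appendix

\section{Proof of Lemmas in Section~\ref{sec:upper}}\label{app:lemmas}

Let $\cF_t$ be the history up to and including $s_t$, before $u_t$ is drawn. Both $\lambda_t$ and $\Ch_{t,j}$ are $\cF_t$-measurable. Let $R_t=\ind\{u_t\le\rho_{j_{t-1}}\}$ indicate that a run starts at step $t$. Note that $R_1=1$. With $\bar n_t=\max\{n_t(s_t,a_t),1\}$, we have
\begin{align}
\sum_t1/\bar n_t\le SA(2+\log_2T)\le2SAU,\label{eq:counts}
\end{align}
because each pair is visited at most $\max\{n,1\}$ times while $n_t(s,a)=n$. We will use the following telescoping lemma twice.

\begin{lemma}\label{lem:tele}
Let $g_{t,j}:\cS\to[0,b]$ be $\cF_t$-measurable for $0\le j\le k$. Suppose that the family $(g_{t,j})_j$ changes at most $SAU$ times. Write $g_t=g_{t,j_t}$ and $v_t=g_t(s_t)-\gamma_{j_t}[\PP g_t](s_t,a_t)$. Then
\begin{align}
\Big|\E\Big[\sum_tv_t\Big]-\E\Big[\sum_tR_t\,g_t(s_t)\Big]\Big|&\le2SAUb,\label{eq:tele}\\
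\E\Big[\sum_t\gamma_{j_t}^2[\VV g_t](s_t,a_t)\Big]&\le2SAUb^2+2b\,\E\Big[\sum_t(v_t)_+\Big].\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
Given $\cF_{t+1}$, the event $R_{t+1}=0$ has probability $\gamma_{j_t}$, and on it $j_{t+1}=j_t$. So for $t<T$,
\[
\E\big[\gamma_{j_t}[\PP g_t](s_t,a_t)\big]=\E\big[(1-R_{t+1})\,g_{t,j_{t+1}}(s_{t+1})\big].
\]
Replacing $g_{t,j_{t+1}}$ by $g_{t+1}$ changes the sum of these terms by at most $SAUb$. The remaining term, $t=T$, is at most $b$. Since $R_1=1$, this proves \eqref{eq:tele}.

For \eqref{eq:var}, write $\gamma=\gamma_{j_t}$ and omit the argument $(s_t,a_t)$. Then
\[
\gamma^2\VV g_t\le\big(\gamma\PP(g_t^2)-g_t(s_t)^2\big)+\big(g_t(s_t)^2-(\gamma\PP g_t)^2\big).
\]
By \eqref{eq:tele} applied to the squares, the first bracket has expected sum at most $2SAUb^2$. The second bracket is at most $2b(v_t)_+$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:opt}}

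Fix $(s,a)$ and $\xi\le1/(2H)$. On $[0,H]^{\cS}$, the partial derivatives of $g\mapsto\Ph g-\xi\Vh g$ are $\Ph(s')\big(1-2\xi(g(s')-\Ph g)\big)$. They are nonnegative and sum to $1$. Hence $\Pl_t$ is monotone and nonexpansive in the sup norm, and $\mathcal T_{t,j}$ is a monotone $\gamma_j$-contraction of $[0,1/\rho_j]^{\cS}$. In particular,
\begin{align}
0\le\Ch_{t,j}\le1/\rho_j,\qquad\|\mathcal T_{t,j}\Ch_{t,j}-\Ch_{t,j}\|_\infty\le\gamma_j^{\lceil H\ln T\rceil}\le1/T.\label{eq:resid}
\end{align}

We may draw the successive transitions from each pair in advance, as an i.i.d.\ sequence. Let $\cE$ be the event that for all pairs, all $s'\in\cS$, all $j\in[k]$ and all $n\in[T]$, the empirical law of the first $n$ transitions satisfies
\begin{align}
\Ph C_j-\PP C_j&\le2\sqrt{U\,\Vh C_j/n}+5HU/n,\label{eq:E1}\\
\PP C_j-\Ph C_j&\le\sqrt{2U\,\VV C_j/n}+HU/n,\label{eq:E2}\\
|\Ph(s')-\PP(s')|&\le\sqrt{2U\,\PP(s')/n}+U/n.\label{eq:E3}
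\end{align}
By Bernstein's inequality, \eqref{eq:E2} and \eqref{eq:E3} fail with probability at most $e^{-U}$ and $2e^{-U}$. For \eqref{eq:E1} we use Theorem~4 of \citet{maurer}. It states that for $n\ge2$ i.i.d.\ variables in $[0,1]$ with unbiased sample variance $V_n$, the mean exceeds the sample mean by more than $\sqrt{2V_nU/n}+7U/(3(n-1))$ with probability at most $2e^{-U}$. We apply it to $1-C_j/H$ and use $n/(n-1)\le2$. For $n=1$, \eqref{eq:E1} is trivial. A union bound gives $\Pr(\cE^c)\le5kS^2ATe^{-U}\le1/T$.

For every $\xi\le1/(2H)$, the right side of \eqref{eq:E1} is at most $\xi\Vh C_j+4U/(\xi n)$. On $\cE$ we thus have $\Pl_tC_j\le\PP C_j$, and so $\mathcal T_{t,j}C_j\le C_j$ by \eqref{eq:bellman}. By monotonicity, all iterates started from $0$ stay below $C_j$. \qed

\subsection{Proof of Lemma~\ref{lem:I1}}

The sequence $\Lambda_j$ in \eqref{eq:J} is nonincreasing, and $J_\lambda(u)=j\ge1$ exactly when $u\in(\Lambda_{j+1},\Lambda_j]$. This interval has length at most $\lambda_j\rho_j$. Hence $\Pr(R_t=1,\,j_t=j\mid\cF_t)\le\lambda_{t,j}\rho_j$. The lemma follows from \eqref{eq:tele} with $g_{t,j}=\Ch_{t,j}$. \qed

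\subsection{Proof of Lemma~\ref{lem:I2}}

Let $D_{t,j}=(C_j-\Ch_{t,j})_+$, and put
\[
\sigma_t=\gamma_{j_t}^2[\VV C_{j_t}](s_t,a_t),\qquad\tau_t=\gamma_{j_t}^2[\VV D_{t,j_t}](s_t,a_t).
\]
Fix a step with $j_t\ge1$, and omit the indices $t,j_t$ and the argument $(s_t,a_t)$. The choice of $a_t$ and \eqref{eq:resid} give $e_t\le\gamma(\PP\Ch-\Pl\Ch)_++1/T$. They also give $e_t\le H$.

Suppose that $\cE$ holds and $n=n_t(s_t,a_t)\ge1$. Then $\Ch=C-D$. Optimizing $\xi$ in \eqref{eq:lcb} yields
\[
\PP\Ch-\Pl\Ch\le(\PP-\Ph)C+(\Ph-\PP)D+4\sqrt{U\,\Vh\Ch/n}+16HU/n.
\]
The first term is bounded by \eqref{eq:E2}. For the second, we center $D$ at $\PP D$ and use \eqref{eq:E3} and Cauchy--Schwarz:
\[
(\Ph-\PP)D\le\sqrt{2SU\,\VV D/n}+SHU/n.
\]
For the third, \eqref{eq:E3} implies $\Ph(s')\le2\PP(s')+2U/n$, so
\[
\Vh\Ch\le\Ph\big((\Ch-\PP\Ch)^2\big)\le2\VV\Ch+2SH^2U/n\le4\VV C+4\VV D+2SH^2U/n.
\]
Altogether, on $\cE$,
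\[
e_t\lesssim\sqrt{U\sigma_t/\bar n_t}+\sqrt{SU\tau_t/\bar n_t}+SHU/\bar n_t.
\]
This is also true when $n=0$ or $j_t=0$. The event $\cE^c$ contributes at most $H$ to $\E[I_2]$. By Cauchy--Schwarz, \eqref{eq:counts} and Jensen's inequality,
\begin{align}
\E[I_2]\lesssim U\sqrt{SA\,\E\big[\textstyle\sum_t\sigma_t\big]}+U\sqrt{S^2A\,\E\big[\textstyle\sum_t\tau_t\big]}+S^2AHU^2.\label{eq:I2}
\end{align}

It remains to bound the variances. By \eqref{eq:bellman}, $C(s_t)-\gamma\PP C\le c_t$. It follows that $(C-\Ch)(s_t)\le e_t+\gamma\PP(C-\Ch)$, and hence $D(s_t)-\gamma\PP D\le e_t$. These inequalities hold whether or not $\cE$ occurs. So \eqref{eq:var} gives
\[
\E\Big[\sum_t\sigma_t\Big]\le2SAUH^2+2H\,\E[\Loss],\qquad\E\Big[\sum_t\tau_t\Big]\le2SAUH^2+2H\,\E[I_2].
\]
Substituting in \eqref{eq:I2}, we find
\[
\E[I_2]\lesssim U\sqrt{SAH\,\E[\Loss]}+U\sqrt{S^2AH\,\E[I_2]}+S^2AHU^2.
\]
The AM--GM inequality absorbs the middle term. \qed

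\subsection{Proof of Lemma~\ref{lem:I3}}

Fix $\lambda\in\mathbb R_+^k$ with $\|\lambda\|_1\le W$. One step of the mode sequence with budgets $\lambda$ has the transition operator
\[
(Q_\lambda g)(j)=(1-\rho_j)g(j)+\int_0^{\rho_j}g(J_\lambda(u))\,du,\qquad0\le j\le k.
\]
We construct a number $\psi_\lambda$ and a function $\beta_\lambda:\{0,\dots,k\}\to[0,H]$ with $\beta_\lambda(0)=0$ such that
\begin{align}
(Q_\lambda\beta_\lambda)(j)-\beta_\lambda(j)&=\ind\{j=0\}-\psi_\lambda,\label{eq:poisson}\\
\psi_\lambda&\le\varphi(\|\lambda\|_1),\label{eq:psi}\\
\|\beta_\lambda-\beta_{\lambda'}\|_\infty&\le2H\|\lambda-\lambda'\|_1.\label{eq:lip}
\end{align}
Thus $\psi_\lambda$ is the long-run fraction of idle steps under fixed budgets.

\paragraph{Construction.} Omit the subscript $\lambda$, and define
\[
B(x)=1-\int_x^1\beta(J(u))\,du,\qquad\beta(0)=0,\qquad\beta(j)=\frac{B(\rho_j)}{\rho_j}\ \ (j\in[k]),\qquad\psi=B(0).
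\]
Since $\Lambda_j\le\rho_j$, we have $J(u)<j$ for $u>\rho_j$. So $B(\rho_j)$ involves only $\beta(0),\dots,\beta(j-1)$, and the definition is a valid recursion with $B(\rho_1)=1$.

Suppose that $0\le\beta(1)\le\dots\le\beta(j)$. On $(\rho_{j+1},\rho_j]$ we have $J\le j$, so
\[
B(\rho_j)\ge B(\rho_{j+1})\ge B(\rho_j)-(\rho_j-\rho_{j+1})\beta(j)=\rho_{j+1}\beta(j).
\]
By induction, $\beta$ and $B$ are nonnegative and nondecreasing, and $\rho_j\beta(j)\le1$. In particular $\beta\le H$. Finally, $(Q\beta)(j)-\beta(j)=B(\rho_j)-\psi-\rho_j\beta(j)$. This equals $-\psi$ for $j\ge1$ and $1-\psi$ for $j=0$, which is \eqref{eq:poisson}.

\paragraph{Proof of \eqref{eq:psi}.} Suppose first that $\Lambda_j=\rho_j$ for some $j\in[k]$. Then $J\ge j$ on $(0,\rho_j]$, so $\psi\le B(\rho_j)-\rho_j\beta(j)=0$.

Otherwise $\Lambda_j=\Lambda_{j+1}+\lambda_j\rho_j<\rho_j$ for all $j$. Then every $\lambda_j<1$, and summation by parts gives
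\[
\|\lambda\|_1=\frac{\Lambda_1}{\rho_1}+\sum_{j=2}^k\Lambda_j\Big(\frac1{\rho_j}-\frac1{\rho_{j-1}}\Big)\le\kappa.
\]
Moreover, $B(\Lambda_1)=1$ and
\[
B(\Lambda_{j+1})=B(\Lambda_j)-\lambda_j\rho_j\beta(j)=B(\Lambda_j)-\lambda_jB(\rho_j)\le(1-\lambda_j)B(\Lambda_j).
\]
By the AM--GM inequality, $\psi\le\prod_j(1-\lambda_j)\le(1-\|\lambda\|_1/k)^k=\varphi(\|\lambda\|_1)$.

\paragraph{Proof of \eqref{eq:lip}.} Let primes refer to $\lambda'$. By \eqref{eq:J}, $|\Lambda_m-\Lambda'_m|\le\sum_{i\ge m}\rho_i|\lambda_i-\lambda_i'|$. We can write $\beta(J(u))=\sum_m(\beta(m)-\beta(m-1))\ind\{u\le\Lambda_m\}$, with nonnegative coefficients. Therefore
\[
\|(Q-Q')\beta\|_\infty\le\sum_m\big(\beta(m)-\beta(m-1)\big)|\Lambda_m-\Lambda_m'|\le\sum_i\rho_i\beta(i)\,|\lambda_i-\lambda'_i|\le\|\lambda-\lambda'\|_1.
\]
Let $g=\beta-\beta'$ and $\mathrm{sp}(g)=\max g-\min g$. By \eqref{eq:poisson}, $g=Q'g+(Q-Q')\beta+\psi-\psi'$. When $u\le\rho_k$, the next mode does not depend on the current one, so $\mathrm{sp}(Q'g)\le(1-\rho_k)\,\mathrm{sp}(g)$. It follows that $\rho_k\,\mathrm{sp}(g)\le2\|\lambda-\lambda'\|_1$. Since $g(0)=0$, this proves \eqref{eq:lip}.

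\paragraph{Conclusion.} By \eqref{eq:poisson},
\[
\ind\{j_{t-1}=0\}=\psi_{\lambda_t}+\E[\beta_{\lambda_t}(j_t)\mid\cF_t]-\beta_{\lambda_t}(j_{t-1}).
\]
Since $j_0=0$, the sum of the left side over $t$ is at least $I_3$. Hence
\[
\E[I_3]\le\E\Big[\sum_t\psi_{\lambda_t}+\beta_{\lambda_T}(j_T)+\sum_{t<T}\big(\beta_{\lambda_t}-\beta_{\lambda_{t+1}}\big)(j_t)\Big].
\]
Now apply \eqref{eq:psi} and \eqref{eq:lip}. \qed

\subsection{Proof of Lemma~\ref{lem:hedge}}

We use only that $0\le z_t\le2W$ and that there are at most $e^U$ pairs $(j,w)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the normalizer $Y_t=\sum_{j,w}p_t(j,w)e^{-\eta z_t(j,w)}$ satisfies $\ln Y_t\le-\eta(1-\eta W)m_t$. Also $\prod_tY_t\ge e^{-U-\eta Z}$. These two facts give the first claim.

Since $Y_t\le1$, we have $p_t-p_{t+1}\le p_t(1-e^{-\eta z_t})\le\eta p_tz_t$ in each coordinate. Hence $\|p_{t+1}-p_t\|_1\le2\eta m_t$. The second claim follows from $\|\lambda_{t+1}-\lambda_t\|_1\le W\|p_{t+1}-p_t\|_1$. \qed

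\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\paragraph{Reduction to windows.} In this appendix $C_j$ denotes the optimal undiscounted cost over $j$ steps, for $j\in[H]$. Let $d\in\mathcal D_H$ and $d_{H+1}=0$. Then $\ell_d\ge\sum_j(d_j-d_{j+1})C_j$, and the nonnegative numbers $j(d_j-d_{j+1})$ sum to $1$. Hence
\begin{align}
\Opt_d\ge\min_{j\in[H]}\sum_tC_j(s_t)/j.\label{eq:window}
\end{align}

\paragraph{Algorithm.} We modify Algorithm~\ref{alg} so that the mode is the number of steps left in the current plan. Take $k=H$, $\rho_j=1/j$, $W=1+\ln T$ and $\varphi(w)=e^{-w}$. Keep the definitions of $U$, $\eta$, $p_t$, $\lambda_t$ and $z_t$. Replace the switching rule by
\[
\Lambda_j=\min\Big\{1,\sum_{i\ge j}\frac{\lambda_i}{i}\Big\},\qquad J_\lambda(u)=\max\{j\in[H]:\Lambda_j\ge u\},\qquad j_t=\max\{j_{t-1}-1,\ J_{\lambda_t}(u_t)\}.
\]
A newly drawn plan thus replaces the current one exactly when it ends later.

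Let $\theta=\varepsilon/10$ and $\zeta=\theta/(8H)$. Define the substochastic kernel
\[
\Pt_t(s'|s,a)=\frac1{1+\zeta}\Big(\Ph_t(s'|s,a)-\frac{2U}{\zeta\,n_t(s,a)}\Big)_+,
\]
and let it be zero if $n_t(s,a)=0$. Set $\Ch_{t,0}=0$ and $\Ch_{t,j}(s)=\min_a\{c(s,a)+[\Pt_t\Ch_{t,j-1}](s,a)\}$, so that $0\le\Ch_{t,j}\le j$. In mode $j\ge1$, the agent takes a minimizing action.

\paragraph{Idle time.} Let $q_m=\prod_{n<m}(1-\Lambda_n)$, $\beta_\lambda(j)=\sum_{m=1}^jq_m$ and $\psi_\lambda=q_{H+1}$. From a mode $j\ge1$, the expected next value of $\beta_\lambda$ is
\[
\sum_{m<j}q_m+\sum_{m=j}^Hq_m\Lambda_m=\sum_{m<j}q_m+q_j-q_{H+1}=\beta_\lambda(j)-\psi_\lambda .
\]
From mode $0$ it is $1-\psi_\lambda$. So \eqref{eq:poisson} holds for the new mode chain. Either some $\Lambda_n=1$ or $\sum_n\Lambda_n=\|\lambda\|_1$, and in both cases $\psi_\lambda\le e^{-\|\lambda\|_1}$. This is \eqref{eq:psi}. Finally, $|q_m-q'_m|\le\sum_n|\Lambda_n-\Lambda_n'|\le\|\lambda-\lambda'\|_1$, which gives \eqref{eq:lip}. Lemmas~\ref{lem:I3} and~\ref{lem:hedge} and inequality \eqref{eq:jensen} therefore hold as before.

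\paragraph{Cost of the plans.} Let $\cE$ now be the event that all inequalities \eqref{eq:E3} hold. On $\cE$, $|\Ph(s')-\PP(s')|\le\zeta\PP(s')+2U/(\zeta n)$, and so, entrywise,
\[
\Pt_t\le\PP\le(1+4\zeta)\Pt_t+\frac{8U}{\zeta\max\{n_t,1\}}.
\]
The left inequality gives $\Ch_{t,j}\le C_j$ by induction on $j$. Put $\Phi_{t,j}=(1+4\zeta)^j\Ch_{t,j}$ and $\Phi_{t,-1}=0$, and note that $(1+4\zeta)^H\le1+\theta\le2$. The right inequality and the choice of $a_t$ give, on $\cE$,
\[
c_t\ind\{j_t\ge1\}\le\Phi_{t,j_t}(s_t)-[\PP\Phi_{t,j_t-1}](s_t,a_t)+\frac{16SHU}{\zeta\,\bar n_t}.
\]
Off $\cE$, the same holds after adding $2H$ to the right side.

We sum over $t$, take expectations and shift the index in the second term. The functions $\Phi_{t,j}$ change at most $SAU$ times, so the shift costs $O(SAHU)$. The switching rule gives
\[
\Phi_{t,j_t}(s_t)-\Phi_{t,j_{t-1}-1}(s_t)\le\Phi_{t,J_{\lambda_t}(u_t)}(s_t),
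\]
and $\Pr(J_{\lambda_t}(u_t)=j\mid\cF_t)\le\lambda_{t,j}\rho_j$ for $j\ge1$. Using \eqref{eq:counts}, we obtain
\[
\E\Big[\sum_tc_t\ind\{j_t\ge1\}\Big]\le(1+\theta)\,\E\Big[\sum_t\sum_j\lambda_{t,j}\rho_j\Ch_{t,j}(s_t)\Big]+O\Big(\frac{S^2AH^2U^2}{\varepsilon}\Big).
\]
Adding the idle time as in Section~\ref{sec:upper} yields
\[
\E[\Loss]\le\frac{1+5\theta}{1-\theta}\,\E[Z]+O\Big(\frac{S^2AH^2U^2}{\varepsilon}\Big),\qquad\text{where }\frac{1+5\theta}{1-\theta}\le1+\varepsilon.
\]
On $\cE$, optimism, \eqref{eq:window} and $e^{-W}T\le1$ give $Z\le w\,\Opt_d+e^{-w}T+W+1$ for all $d\in\mathcal D_H$ and $w\ge0$. Off $\cE$ we use $Z\le T$. This proves the upper bound.

\paragraph{A single window.} Let $d=(1/H,\dots,1/H)$. Take the states $0,\dots,H-1$ and start at $0$. At state $i$ the agent can pay $2^{i-H}$ and move to $0$. If $i<H-1$, it can instead move to $i+1$ for free. Paying at once and then making $H-1$ free moves shows that $\ell_d(i)\le2^{i-H}/H$.

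A cycle that starts at $0$ and ends by paying at $i$ costs $2^{i-H}$ and adds less than $2^{i+1-H}/H$ to $\Opt_d$. So every trajectory has $\Opt_d\le(2/H)\Loss+1$ and $\Loss\ge2^{-H}\lfloor T/H\rfloor$. For $w<H/2$, the difference $\Loss-w\,\Opt_d$ therefore grows linearly in $T$. \qed

\end{document}
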